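# Worst-Case versus Instance-Dependent Regret with Uncertain Episode Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

When all episodes have the same length, one reinforcement learning algorithm can have regret $\tilde O(\sqrt T)$ in the worst case and $O(\log T)$ on every fixed MDP. We ask whether this remains true when the length $H$ of an episode is random, and show that it does not. For $\Pr(H\ge h)=h^{-p}$ we determine the exact trade-off. Worst-case regret $T^{\alpha+o(1)}$ is compatible with regret $T^{\beta+o(1)}$ on every fixed MDP if and only if $\alpha\ge\max\{1/2,1/p\}$ and $\alpha+\min\{p/2,p-1\}\beta\ge1$. In particular, a minimax optimal algorithm must pay about $T^{1/p}$, the length of the longest episode, on a fixed three-state MDP. We then consider all mixtures of geometric lengths, and prove that $O(\log T)$ regret on every MDP is possible exactly when the expected remaining length of an episode is bounded. Finally, we give a light-tailed distribution for which no rate $o(\sqrt T)$ can hold on every fixed MDP.

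## 1 Introduction

Regret bounds for episodic reinforcement learning come in two forms. A *worst-case* bound holds uniformly over MDPs, and is of order $\sqrt T$ after $T$ episodes [AOM17]. An *instance-dependent* bound fixes the MDP and lets $T$ grow, and is of order $\log T$. With a fixed episode length, a single optimistic algorithm attains both [SJ19].

Mandal, Radanović, Gan, Singla and Majumdar [MRG+23] studied episodes whose length is drawn from a distribution, as when a user may leave a platform at any moment. The learner then maximizes rewards discounted by $\gamma(h)=\Pr(H\ge h)$. Their guarantees are worst-case bounds, such as $\tilde O(\sqrt{SA}\,T^{p/(2p-1)})$ for $\gamma(h)=h^{-p}$. In this paper we ask what can be achieved on a fixed MDP in their model, and at what cost in the worst case.

To see why the answer changes, consider an action that has a constant cost and might raise all later rewards by $\varepsilon$. With a fixed length, the learner can ignore small $\varepsilon$. With $\gamma(h)=h^{-p}$, an episode that has lasted $h$ steps is expected to last about $h$ more. So the action pays off after about $1/\varepsilon$ steps, and is worth about $\varepsilon^p$ per episode. Ruling out this possibility costs about $\varepsilon^{-2}$, and the learner faces this choice at every scale $\varepsilon$.

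**Our Contributions**:

- For polynomial tails we find all achievable pairs of worst-case and instance-dependent exponents. Let $\kappa=\min\{p/2,p-1\}$. For every $\alpha\in[\max\{1/2,1/p\},1)$ we give an algorithm with worst-case regret $\tilde O(T^\alpha)$ and regret $O(T^{(1-\alpha)/\kappa})$ on every fixed MDP. A three-state example gives a matching lower bound.
- For mixtures of geometric lengths, we show that $O(\log T)$ regret on every MDP is possible if and only if the mean residual length is bounded. Otherwise every rate that grows faster than $\log T$ is still possible. This class contains geometric, quasi-hyperbolic and polynomial discounting.
- We show that some regularity is necessary. If an episode survives step $h$ with probability $\frac12+\frac14\sin h$, then no rate $o(\sqrt T)$ holds on all fixed MDPs.

The main difficulty is the first upper bound. An action may be so nearly optimal that using it at step $h$ loses only $h^{-p-\ell}$, for a large $\ell$. Such an action must be estimated more accurately than uniform exploration can afford. Our algorithm tests it late in long episodes, at a step that depends on $\ell$.

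Our results concern the dependence on $T$. We do not optimize constants, and our algorithms are not computationally efficient.

### 1.1 Related Work

**Instance-Dependent Regret**: Logarithmic bounds are known for fixed horizons [SJ19, CZZ+25] and for geometric discounting [YYD21]. They depend on finitely many suboptimality gaps. Here there are infinitely many gaps, and they can approach zero even after division by $\gamma(h)$. We know of no earlier instance-dependent bounds for general episode-length distributions. Our worst-case exponent also improves on that of [MRG+23], but that part follows from a standard optimistic analysis.

**Trade-offs between Regret Bounds**: The closest result is due to Hadiji and Stoltz [HS23]. For bandits with an unknown reward range they obtain the frontier $\alpha+\beta=1$. They, and Ashutosh et al. [ANKJ21], also show that $\log T$ is then unattainable while every faster-growing rate is attainable. In our problem the rewards and the length distribution are known, and the set of models is compact. The slope of our frontier depends on the tail. For average rewards, Fruit, Pirotta and Lazaric [FPL18] used possibly unreachable states to limit logarithmic regret, and one of our examples uses that idea.

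**General Discounting**: Mixtures of geometric discounts describe an uncertain hazard rate [Soz98, FGB+19]. Our structural lemma adapts arguments of Blackwell [Bla62] and Veinott [Vei69], and of Feinberg and Shwartz [FS94], who treated finite mixtures. Boone and Tuynman [BT25] show that Blackwell optimality cannot in general be certified from finitely many samples. We need only an approximate certificate, and we determine its cost in regret.

**Other Related Work**: Selecting the first plausible member of a countable list of closed hypotheses is a classical device [Cov73, DP94]. Weighing information against regret follows Graves and Lai [GL97].

## 2 Model

An MDP has $S$ states, $A$ actions, rewards $r(x,a)\in[0,1]$, a fixed starting state $x_1$ and a transition kernel $P$. Only $P$ is unknown. The lengths $H_1,H_2,\dots$ are drawn independently from a known distribution with finite mean and unbounded support. In episode $k$ the learner observes $x_{h+1}\sim P(\cdot|x_h,a_h)$ for each $h\le H_k$, and does not see $H_k$ in advance. Let
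$$\gamma(h)=\Pr(H\ge h),\qquad \Gamma(h)=\sum_{j\ge h}\gamma(j),\qquad m(h)=\Gamma(h)/\gamma(h).$$
We call $m(h)$ the *mean residual length*.

A policy $\pi$ may be randomized and history-dependent. It generates an infinite trajectory, of which an episode reveals the first $H$ steps. Its value and its loss are
$$V_P(\pi)=\mathbb E\sum_{h\ge1}\gamma(h)r(x_h,a_h),\qquad D_P(\pi)=V_P^\star-V_P(\pi),$$
where $V^\star_P=\max_\pi V_P(\pi)$. Since $\Gamma(h)\to0$, the value is continuous in $P$, uniformly in $\pi$.

**Definition 1.** If an algorithm uses policy $\pi_k$ in episode $k$, its instance-dependent and worst-case regrets are
$$\mathrm{Reg}(T;P)=\mathbb E\sum_{k=1}^TD_P(\pi_k),\qquad \mathrm{Reg}(T)=\sup_P\mathrm{Reg}(T;P).$$

This is the expectation of the regret analyzed in [MRG+23, Definition 2]. That paper also defines a benchmark that knows $H_k$ in advance. Contrary to its Lemma 1, that benchmark can be strictly larger (see Appendix D.2), and we do not use it.

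Let $W_h(x)$ be the optimal value of $\mathbb E\sum_{j\ge h}\gamma(j)r(x_j,a_j)$ given $x_h=x$. The *gap* of an action at step $h$ is
$$\Delta_h(x,a)=W_h(x)-\gamma(h)r(x,a)-[PW_{h+1}](x,a)\ \ge 0.$$
Telescoping gives
$$D_P(\pi)=\mathbb E\sum_h\Delta_h(x_h,a_h).\tag{1}$$
We write $\pi^\circ$ for the optimal policy that always chooses uniformly among the actions of zero gap. A state is *reachable* if some policy visits it with positive probability, and a pair $(x,a)$ is reachable if $x$ is.

We compare rows of kernels by the Hellinger distance $d_{x,a}$, where
$$d^2_{x,a}(P,P')=1-\sum_y\sqrt{P(y|x,a)P'(y|x,a)}.$$
The $\ell_1$ distance between the two rows is at most $\sqrt8\,d_{x,a}$.

### 2.1 Uncertain Hazard Rates

**Definition 2.** The discount $\gamma$ is a *geometric mixture* if $\gamma(h)=\int\lambda^{h-1}d\mu(\lambda)$ for a probability measure $\mu$ on $[0,1)$.

Geometric discounting is a point mass, and quasi-hyperbolic discounting adds an atom at zero. The discount $h^{-p}$ has density proportional to $(\log(1/\lambda))^{p-1}$.

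**Lemma 1.** *Let $\gamma$ be a geometric mixture and fix $P$. There is $h_0$ such that each gap $\Delta_h(x,a)$ is either zero for all $h\ge h_0$ or positive for all $h\ge h_0$. The following also hold, with constants that depend on $P$.*

1. *Suppose $\gamma(h)=\Theta(h^{-p})$. Each pair has a level $\ell\in\{0,1,\dots,\infty\}$ such that, for $h\ge h_0$, its gap is $\Omega(h^{-p})$ if $\ell=0$, is $\Theta(h^{-p-\ell})$ if $1\le\ell<\infty$, and is zero if $\ell=\infty$. Moreover $W_h=\Gamma(h)g+O(\gamma(h))$, where $0\le g\le1$ and $[Pg](x,a)\le g(x)$ for all pairs.*
2. *Suppose $m$ is bounded. Then $\Delta_h(x,a)/\gamma(h)=\bar\Delta(x,a)+O(\eta_h)$ for numbers $\bar\Delta(x,a)\ge0$ and a sequence $\eta_h\downarrow0$ that depends only on $\gamma$.*

## 3 Algorithm: Optimism with Delayed Probes

In this section $\gamma(h)=\Theta(h^{-p})$ is a geometric mixture with $p>1$. Put
$$\kappa=\min\{p/2,\,p-1\},\qquad\alpha^\star=\max\{1/2,\,1/p\}.$$
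Fix $\alpha\in[\alpha^\star,1)$ and let $\beta=(1-\alpha)/\kappa$. Then $0<\beta\le1/p\le\alpha$.

**Probing Policies**: The *type* $\theta$ of a kernel consists of $h_0$, the sets of zero-gap actions before step $h_0$, and the levels of all pairs. There are countably many types. Given a type, let $K$ be the larger of $1$ and its largest finite level, and let $h_1=h_0+S$.

Let $\pi^\dagger$ follow $\pi^\circ$ before step $h_1$. From then on it follows a stationary deterministic rule, drawn uniformly from those that use only actions of level $\infty$. For an integer $B\ge2$, the *probing policy* $\nu_{\theta,B}$ acts as follows.

- With probability $B^{\beta-1}$, it plays uniformly at random throughout the episode.
- Otherwise it draws $\ell$ uniformly from $\{1,\dots,K\}$. It follows $\pi^\dagger$, except during the $2S$ steps starting at
$$t_\ell=h_1+\lceil B^{(1-\beta)/(p+\ell)}\rceil .$$
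In those steps it chooses uniformly among the actions of level at least $\ell$.

Let $q_B(x,a)$ be the probability, under $P$, that $\nu_{\theta,B}$ plays $(x,a)$ within the first $\min\{H,B\}$ steps. The next lemma is the core of the paper. It says that $B$ probing episodes cost $O(B^\beta)$, and that they exclude every kernel with a noticeably larger optimal value.

**Lemma 2.** *If $P$ has type $\theta$, there is an integer $n\ge2$ such that the following hold for all $B\ge n$.*

- **(C1)** $D_P(\nu_{\theta,B})\le nB^{\beta-1}$.
- **(C2)** *If a kernel $P'$ satisfies $Bq_B(x,a)\,d^2_{x,a}(P,P')<\log^2B$ for all pairs, then $V^\star_{P'}\le V_P^\star+B^{\alpha-1}\log^{p+2}B$.*

Enumerate the pairs $(\theta,n)$ as $(\theta_i,n_i)_{i\ge1}$. Let $\mathcal K_i$ be the set of all kernels, of any type, that satisfy (C1) and (C2) with $(\theta_i,n_i)$ for all $B\ge n_i$. These sets cover all kernels. They are closed, because for fixed $B$ and $P'$ the hypothesis of (C2) is an open condition on $P$, while its conclusion and (C1) are closed conditions. Membership in $\mathcal K_i$ is unaffected by changing rows at unreachable states.

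**Confidence Sets**: The algorithm runs in blocks. Let $N_k(x,a)$ and $\hat P_k$ be the counts and the empirical kernel of all transitions recorded before episode $k$. In a block of length $B$, put $L=\log(SA)+(S+2)\log(3B^2)$ and
$$\mathcal C_k=\{P':\ N_k(x,a)\,d^2_{x,a}(\hat P_k,P')\le L\text{ for all }(x,a)\}.\tag{2}$$

> **Algorithm 1: Optimism with Delayed Probes**
>
> For $j=1,2,\dots$, run a block of $B=2^j$ episodes, and record the first $\min\{H_k,B\}$ transitions of each.
>
> 1. Play uniformly at random for $\min\{j^2,B\}$ episodes.
> 2. Find the first $i$ for which $\mathcal K_i$ meets the current confidence set. Set $\nu=\nu_{\theta_i,B}$ and $\zeta_j=B^{\alpha-1}\log^{p+3}B$.
> 3. In each remaining episode $k$, play $\nu$ if
> $$\max_{P'\in\mathcal C_k}V_{P'}(\nu)\ \ge\ \max_{P'\in\mathcal C_k}V^\star_{P'}-\zeta_j .$$
> Otherwise play an optimal policy of a kernel that maximizes $V^\star_{P'}$ over $\mathcal C_k$.

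## 4 Analysis

**Theorem 1.** *Let $\gamma(h)=\Theta(h^{-p})$ be a geometric mixture, and let $\alpha\in[\alpha^\star,1)$. For all $T\ge2$ and every $P$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C\,T^\alpha\log^{p+3}T,\qquad \mathrm{Reg}(T;P)\le C_P\,T^{(1-\alpha)/\kappa}.$$
*Here $C$ depends only on $S,A,\gamma,\alpha$, while $C_P$ also depends on the MDP.*

**Theorem 2.** *Let $\gamma(h)=\Theta(h^{-p})$ with $p>1$. There are $c>0$ and an MDP with three states, two actions and kernel $P_0$ such that every algorithm, even one that knows $T$, satisfies*
$$\mathrm{Reg}(T)\cdot\big(1+\mathrm{Reg}(T;P_0)\big)^{\kappa}\ge cT .$$

Call $(\alpha,\beta)\in[0,1]^2$ *achievable* if, for every choice of states, actions, rewards and starting state, some algorithm has $\mathrm{Reg}(T)\le T^{\alpha+o(1)}$ and $\mathrm{Reg}(T;P)\le T^{\beta+o(1)}$ for each $P$.

**Corollary 3.** *Let $\gamma(h)=\Theta(h^{-p})$ be a geometric mixture. Then $(\alpha,\beta)$ is achievable if and only if*
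$$\alpha\ge\alpha^\star\qquad\text{and}\qquad\alpha+\kappa\beta\ge1 .$$

The frontier is thus the segment from $(\alpha^\star,1/p)$ to $(1,0)$. For $p\le2$, a minimax optimal algorithm already has its worst-case exponent on one fixed MDP. For every $p$, any worst-case exponent below one forces polynomial regret on $P_0$. This includes the guarantee of [MRG+23].

**Proof Sketch of Theorem 1**: The full proof is in Appendices B and C.

- The test in step 3 keeps the loss within $\zeta_j$ of the usual optimistic bound. This gives the worst-case guarantee, whichever type is selected.
- On a fixed MDP, step 2 eventually selects the first set $\mathcal K_i$ that contains $P$.
- Probes at level $\ell$ yield about $Bt_\ell^{-p}$ samples, and hence accuracy $\varepsilon_\ell\approx(Bt_\ell^{-p})^{-1/2}$.
- To exploit errors of size $\varepsilon_\ell$ from step $t$ on, a policy must pay a gap of order $t^{-p-\ell}$, and it gains at most $O(\varepsilon_\ell t^{1-p})$. The net gain is $\tilde O(B^{-p\beta/2})$ for every $t$ and $\ell$. Transitions that are impossible under $P$ add $\tilde O(B^{-\kappa\beta})$.
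- So one block of probing ensures that the test passes throughout the next block.

## 5 Logarithmic Regret

We now drop the worst-case requirement and ask when the rate $\log T$ survives.

**Theorem 4.** *Let $\gamma$ be a geometric mixture.*

1. *If $m$ is bounded, some algorithm has $\mathrm{Reg}(T;P)=O(\log T)$ for every $P$.*
2. *If $m$ is unbounded, there is a three-state MDP with kernel $P_0$ such that every algorithm with $\mathrm{Reg}(T;P)\le T^{o(1)}$ for all $P$ has $\mathrm{Reg}(T;P_0)/\log T\to\infty$.*
3. *For every positive function $\omega(T)\to\infty$, some algorithm has $\mathrm{Reg}(T;P)=O(\omega(T)\log T)$ for every $P$.*

Part 2 holds for every $\gamma$. Parts 1 and 3 can fail badly without the mixture assumption.

**Theorem 5.** *Suppose the ratios $\gamma(h+1)/\gamma(h)$ are dense in some interval. There is a two-state, two-action problem such that, for every algorithm and every positive $f(T)=o(\sqrt T)$, some fixed kernel $P$ has*
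$$\limsup_{T\to\infty}\mathrm{Reg}(T;P)/f(T)=\infty.$$

The ratios $\frac12+\frac14\sin h$ satisfy this hypothesis, and for them $m(h)\le4$.

## 6 Conclusion

Random episode lengths separate two guarantees that are compatible at a fixed horizon. We have found the exact trade-off for polynomial tails, and characterized logarithmic regret among geometric mixtures. It remains open whether the trade-off can be attained efficiently, or without knowing $\gamma$. We also do not know whether Theorem 4(1) can always be combined with worst-case regret $\tilde O(\sqrt T)$.

## A Proof of Lemma 1

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $T$, $B$, the step, or the policy being evaluated.

Let $f$ be a rational function with $|f(\lambda)|\le C/(1-\lambda)$ on $[0,1)$. We first show that the sign of $\int\lambda^{h-1}f\,d\mu$ is eventually constant, possibly zero. If the measure $|f|\,d\mu$ vanishes on $(0,1)$, the integral is zero for $h\ge2$. Otherwise let $\lambda_f>0$ be the supremum of its support. For small $u>0$, the nonzero values of $f$ on $(\lambda_f-u,\lambda_f]\cap[0,1)$ all have one sign. This interval contributes at least $c(\lambda_f-u/2)^h$ in absolute value, and the rest contributes at most $C(\lambda_f-u)^h$.

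For a stationary deterministic rule $\sigma$, let $v^\sigma_\lambda=(I-\lambda P_\sigma)^{-1}r_\sigma$. The value of $\sigma$ from step $h$ is $W_h^\sigma=\int\lambda^{h-1}v^\sigma_\lambda\,d\mu$. By the sign property, one rule $\sigma$ maximizes $\sum_xW_h^\sigma(x)$ for all large $h$. The gaps computed from $W^\sigma$ are
$$\int\lambda^{h-1}\phi_\lambda(x,a)\,d\mu,\qquad\text{where }\phi_\lambda(x,a)=v^\sigma_\lambda(x)-r(x,a)-\lambda[Pv^\sigma_\lambda](x,a).\tag{3}$$
Each has an eventually constant sign. Suppose one were eventually negative. By telescoping, switching $\sigma$ to $a$ at $x$ would weakly increase every $W_h^\sigma(y)$ and strictly increase $W^\sigma_h(x)$, for all large $h$. This contradicts the choice of $\sigma$. So from some step $h_0$ on, $W^\sigma$ satisfies the optimality equations and all these signs are constant. Since $W^\sigma_h\to0$, we have $W_h=W_h^\sigma$, and (3) equals $\Delta_h(x,a)$, for $h\ge h_0$.

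Let $\mu_h$ be the probability measure $\lambda^{h-1}d\mu/\gamma(h)$, so that $m(h)=\int(1-\lambda)^{-1}d\mu_h$.

*Part 1.* Here $m(h)=\Theta(h)$. For every integer $\ell\ge-1$,
$$\int\lambda^{h-1}(1-\lambda)^\ell d\mu=\Theta(h^{-p-\ell}).$$
For $\ell=-1$ the integral is $\Gamma(h)$. For $\ell\ge0$ it is at least $\gamma(h)m(h)^{-\ell}$ by Jensen's inequality. It is at most $Ch^{-\ell}\gamma(\lceil h/2\rceil)$ because $\lambda^{\lfloor h/2\rfloor}(1-\lambda)^\ell\le Ch^{-\ell}$.

If $\phi_\lambda(x,a)$ vanishes identically, the level is $\infty$. Otherwise, as $\lambda\uparrow1$, it is asymptotic to a nonzero multiple of $(1-\lambda)^\ell$ for an integer $\ell\ge-1$. Values of $\lambda$ bounded away from one contribute exponentially little to (3). So the gap is $\Theta(h^{-p-\ell})$, and the level is $\max\{\ell,0\}$.

Next, $(1-\lambda)v^\sigma_\lambda$ is rational with values in $[0,1]$. Let $g$ be its limit at one. Then $v^\sigma_\lambda-g/(1-\lambda)$ is bounded, which gives $W_h=\Gamma(h)g+O(\gamma(h))$. Finally, $0\le\Delta_h(x,a)/\Gamma(h)\to g(x)-[Pg](x,a)$.

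*Part 2.* The measures $\mu_h$ converge to the point mass at $\lambda^\star=\sup\operatorname{supp}\mu$. Since $m$ is bounded, $\lambda^\star<1$, and $\phi_\lambda$ is Lipschitz on $[0,\lambda^\star]$. Take $\bar\Delta=\phi_{\lambda^\star}$ and
$$\eta_h=\int(\lambda^\star-\lambda)\,d\mu_h=\lambda^\star-\gamma(h+1)/\gamma(h).$$
The ratio $\gamma(h+1)/\gamma(h)$ is nondecreasing by the Cauchy–Schwarz inequality, so $\eta_h\downarrow0$. ∎

## B Proof of Lemma 2

Here constants may depend on $P$, and $B$ is large.

Uniform play contributes at most $\Gamma(1)B^{\beta-1}$ to the loss. By (1), a probe at level $\ell$ loses at most $2S\cdot Ct_\ell^{-p-\ell}\le CB^{\beta-1}$. This proves (C1). We prove (C2) in four steps.

**Step 1: What the probes observe.** Let $Y$ be the set of states that $\pi^\circ$ occupies with positive probability at some step $h\ge h_0$. Let $Z$ consist of the states of $Y$ that are recurrent under some stationary deterministic rule using only actions of level $\infty$. Define the following sets of pairs.

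- $E_\infty$ contains the pairs that $\pi^\circ$ plays with positive probability.
- $E_0$ contains all reachable pairs.
- For $1\le\ell\le K$, $E_\ell$ contains the pairs of level at least $\ell$ whose state can be reached from $Z$ using actions of level at least $\ell$.

Every pair of $E_\infty$ can be played by $\pi^\circ$ before step $h_1$, so $q_B\ge c$ on $E_\infty$. Uniform play gives $q_B\ge cB^{\beta-1}$ on $E_0$.

Now let $(x,a)\in E_\ell$ with $1\le\ell\le K$ be reached from $z\in Z$, and let $z$ be recurrent under the rule $\sigma'$. With probability at least $c$, the policy $\pi^\dagger$ visits $z$ at a step in $[h_0,h_1)$ and follows $\sigma'$ afterwards. At step $t_\ell$ it is then in the recurrent class of $z$. With probability at least $c$, the next $2S$ steps return to $z$, go to $x$ and play $a$. The episode lasts this long with probability at least $ct_\ell^{-p}$, and $t_\ell+2S\le B$. Hence
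$$Bq_B\ge cB^{(\ell+p\beta)/(p+\ell)}\quad\text{on }E_\ell,\qquad 0\le\ell\le K .$$

For a large constant $C_0$, put
$$\varepsilon_\ell=C_0B^{-\frac{\ell+p\beta}{2(p+\ell)}}\log B,\qquad\varepsilon_\infty=C_0B^{-1/2}\log B .$$
The largest of these is $\varepsilon_0$, which tends to zero. For a reachable pair, let $\varepsilon(x,a)$ be the smallest $\varepsilon_\ell$ with $(x,a)\in E_\ell$. Any $P'$ as in (C2) then has $d_{x,a}(P,P')\le\varepsilon(x,a)/8$. Fix such a $P'$ and any policy $\pi$.

**Step 2: Transitions that are impossible under $P$.** At a reachable pair, let $\xi$ be the mass that $P'$ puts outside the support of $P$. Let $\tilde P$ be $P'$ conditioned on that support. Then
$$\xi\le2d_{x,a}^2\le\varepsilon(x,a)^2,\qquad\|\tilde P-P\|_1\le\sqrt8\,d_{x,a}+2\xi\le\varepsilon(x,a).$$
In particular $\tilde P\ge P/2$ on reachable pairs. Write $\tilde{\mathbb E}$ for expectation under $\tilde P$ and $\pi$, and let $\bar\varepsilon_h=\max_{i\le h}\varepsilon(x_i,a_i)$.

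We can couple $P'$ with $\tilde P$ so that the trajectories separate with probability $\xi$ at each step. This gives
$$V_{P'}(\pi)\le V_{\tilde P}(\pi)+\tilde{\mathbb E}\sum_h\gamma(h)\min\{1,h\bar\varepsilon_h^2\}.$$
For $h\le1/\varepsilon_0$ we have $h\bar\varepsilon_h^2\le\bar\varepsilon_h$. The remaining terms sum to at most
$$C\varepsilon_0^2\sum_{\varepsilon_0^{-1}<h\le\varepsilon_0^{-2}}h^{1-p}+C\sum_{h>\varepsilon_0^{-2}}h^{-p}\le C\varepsilon_0^{2\kappa}\log B .$$
Since $\kappa\beta=1-\alpha$ and $2\kappa\le p$,
$$V_{P'}(\pi)\le V_{\tilde P}(\pi)+\tilde{\mathbb E}\sum_h\gamma(h)\bar\varepsilon_h+CB^{\alpha-1}\log^{p+1}B.\tag{4}$$

**Step 3: The remaining transitions.** Telescoping under $\tilde P$ gives
$$V_{\tilde P}(\pi)-V_P^\star=\tilde{\mathbb E}\sum_h\big[(\tilde P-P)W_{h+1}-\Delta_h\big](x_h,a_h).$$
Let $I_h$ indicate that $g$ is not constant on the support of $P(\cdot|x_h,a_h)$. If $I_h=0$, then $[(\tilde P-P)g](x_h,a_h)=0$. Put $U_h=\Gamma(h)I_h+C\gamma(h)$. The expansion of $W_{h+1}$ in Lemma 1, together with (4), gives
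$$V_{P'}(\pi)-V_P^\star\le\tilde{\mathbb E}\sum_h\big(\bar\varepsilon_hU_h-\Delta_h(x_h,a_h)\big)+CB^{\alpha-1}\log^{p+1}B.\tag{5}$$

Let $\psi=2g-g^2\in[0,1]$. Since $[Pg](x,a)\le g(x)$, we have
$$[P\psi](x,a)\le\psi(x)-\operatorname{Var}_{P(\cdot|x,a)}(g).$$
If this variance is zero, then $\tilde P\psi=P\psi$ at the pair. Otherwise it is a positive constant, and $|\tilde P\psi-P\psi|\le\varepsilon_0$. So $\psi(x_h)+c\sum_{i<h}I_i$ is a supermartingale under $\tilde P$. After any history, the expected number of further steps with $I_h=1$ is therefore at most $1/c$. For every stopping time $\tau$ of the history $(x_1,a_1,\dots,x_h,a_h)$, this yields
$$\tilde{\mathbb E}\sum_{h\ge\tau}U_h\le C\,\tilde{\mathbb E}\,\tau^{1-p}.\tag{6}$$
Negative powers of $\tau=\infty$ are zero.

**Step 4: Charging errors to gaps.** Let $u$ be the first step $h\ge h_0$ with $x_h\in Z$. Let $\tau_*$ be the first step with a positive gap if that step precedes $u$, and let $\tau_*=\infty$ otherwise. For $0\le\ell\le K$, let $\tau_\ell$ be the first step $h\ge h_0$ at which a pair of level $\ell$ is played. We claim that
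$$\bar\varepsilon_h\le\varepsilon_\infty+\varepsilon_0\mathbf 1\{h\ge\tau_*\}+\sum_{\ell=0}^K\varepsilon_\ell\mathbf 1\{h\ge\tau_\ell\}.\tag{7}$$
The right side is nondecreasing in $h$, so it suffices to bound $\varepsilon(x_h,a_h)$ for $h<\tau_*$. If all gaps through step $h$ are zero, the pair is in $E_\infty$. Otherwise a positive gap occurred in $[u,h]$, so the smallest level $\ell$ played in $[u,h]$ is finite. Then $(x_h,a_h)\in E_\ell$ and $\tau_\ell\le h$. This proves (7).

The gap at $\tau_\ell$ is at least $c\tau_\ell^{-p-\ell}$. Every positive gap at any step $h$ is at least $ch^{-p-K}$, and we use this at $\tau_*$. No step is counted more than twice. By (6) and (7), the expectation in (5) is at most
$$C\varepsilon_\infty+\sum_{\ell=0}^K\tilde{\mathbb E}\big[C\varepsilon_\ell\tau_\ell^{1-p}-c\tau_\ell^{-p-\ell}\big]+\tilde{\mathbb E}\big[C\varepsilon_0\tau_*^{1-p}-c\tau_*^{-p-K}\big].\tag{8}$$

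The first term is $O(B^{\alpha-1}\log B)$, since $\alpha\ge1/2$. The $\ell$-th bracket is positive only if $\tau_\ell\ge c\varepsilon_\ell^{-1/(\ell+1)}$. It is therefore at most
$$C\varepsilon_\ell^{\frac{p+\ell}{\ell+1}}\le CB^{-\frac{\ell+p\beta}{2(\ell+1)}}\log^pB\le CB^{-p\beta/2}\log^pB\le CB^{\alpha-1}\log^pB .$$
Here we used $p\beta\le1$ and $p/2\ge\kappa$.

The last bracket is bounded, and is positive only if $c\varepsilon_0^{-1/(K+1)}\le\tau_*<\infty$. We show that
$$\tilde{\Pr}(t\le\tau_*<\infty)\le C\exp(-ct),\tag{9}$$
which makes its contribution $O(1/B)$.

The set $Y$ is closed under actions of level $\infty$. Starting from $Z$, repeatedly add any state of $Y$ at which every action of level $\infty$ has a possible successor in the current set. This process exhausts $Y$. Otherwise each remaining state would have an action of level $\infty$ that stays among the remaining states. One of those states would then be recurrent, and so would belong to $Z$.

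Since $\tilde P\ge P/2$, from any state of $Y$ there is thus probability at least $c$ that, within $S$ steps, the trajectory either hits $Z$ or incurs a positive gap. If $\tau_*$ is finite, neither event occurs at the steps $h_0\le h<\tau_*$, and the states at those steps lie in $Y$. This proves (9).

By (5) and (8), $V_{P'}(\pi)\le V^\star_P+CB^{\alpha-1}\log^{p+1}B$, uniformly in $P'$ and $\pi$. This gives (C2) for large $B$. ∎

## C Proof of Theorem 1

We use a truncated form of the subadditivity of squared Hellinger distance (compare [Jay09]).

**Lemma 3.** *Run one policy for $n$ steps under $P$ and under $P'$. Let $d_h=d_{x_h,a_h}(P,P')$ and $\delta=\mathbb E_P\min\{1,\sum_{h\le n}d_h^2\}$. The squared Hellinger distance between the two trajectory laws is at most $22\delta$.*

*Proof.* Work under $P$, and let
$$\Lambda_h=\prod_{i\le h}\sqrt{P'(x_{i+1}|x_i,a_i)/P(x_{i+1}|x_i,a_i)}.$$
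The squared distance is $1-\mathbb E\Lambda_n$. Let $\mathcal E$ be the event that $\Lambda_h>2$ or $\sum_{i\le h}d_i^2>1$ for some $h\le n$. Let $\tau$ be the first such step, or $n$ if there is none. Then
$$1-\mathbb E\Lambda_\tau=\mathbb E\sum_{h\le\tau}\Lambda_{h-1}d_h^2\le4\delta .$$
Since $\mathbb E\Lambda_\tau^2\le1$, it follows that $\mathbb E(1-\Lambda_\tau)^2\le8\delta$. On $\mathcal E$ we have $\Lambda_\tau\le2(\Lambda_\tau-1)^2+2\cdot\mathbf 1\{\sum_h d_h^2>1\}$, so $\mathbb E[\Lambda_\tau;\mathcal E]\le18\delta$. Hence $\mathbb E\Lambda_n\ge\mathbb E[\Lambda_\tau;\mathcal E^c]\ge1-22\delta$. ∎

**Lemma 4.** *Let $w_k=\max_{P'\in\mathcal C_k}V_{P'}(\pi_k)-V_P(\pi_k)$. In a block of length $B$, with probability at least $1-2B^{-2}$, we have $P\in\mathcal C_k$ throughout and*
$$\sum_kw_k\le CB^{\alpha^\star}\log^{3/2}B .$$
*The constant does not depend on $P$.*

*Proof.* The empirical distribution of $N$ samples satisfies $\Pr(N\cdot\mathrm{KL}(\hat P\|P)>L)\le(N+1)^S\exp(-L)$ [CT06, Theorem 11.2.1]. All counts are at most $2B^2$, and $d^2\le\mathrm{KL}$. A union bound gives $P\in\mathcal C_k$ throughout, with probability at least $1-B^{-2}$. In that case,
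$$N_k(x,a)\,d^2_{x,a}(P,P')\le4L\quad\text{for all }P'\in\mathcal C_k.\tag{10}$$

Let $X_k(x,a)$ count the visits recorded in episode $k$, and put
$$J_k=\sum_{x,a}\min\Big\{1,\frac{X_k(x,a)}{\max\{1,N_k(x,a)\}}\Big\}.$$
Since $\min\{1,u\}\le2\log(1+u)$, we have $\sum_kJ_k\le SA(1+2\log(2B^2))$. Let $\mathbb E_k$ condition on the earlier episodes. Since $0\le J_k\le SA$, the process $\exp\big(\sum_k(\frac12\mathbb E_kJ_k-J_k)/(SA)\big)$ is a supermartingale. So $\sum_k\mathbb E_kJ_k\le C\log B$ with probability at least $1-B^{-2}$.

Truncate episodes at $M=\lceil B^{1/p}\rceil\le B$. The truncated return is at most $\min\{H,M\}$, whose second moment is $v\le CB^{2\alpha^\star-1}\log B$. Apply Lemma 3 conditionally on $H$, and use (10). The laws of a truncated episode under $P$ and $P'\in\mathcal C_k$ then have squared Hellinger distance at most $88L\,\mathbb E_kJ_k$. By the Cauchy–Schwarz inequality, the expected truncated returns differ by at most $\sqrt{8v}$ times the Hellinger distance. Therefore
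$$\sum_kw_k\le B\,\Gamma(M+1)+C\sqrt{vLB\sum_k\mathbb E_kJ_k}\le CB^{\alpha^\star}\log^{3/2}B.\qquad∎$$

**Worst-case bound.** If $P\in\mathcal C_k$, either choice in step 3 gives $D_P(\pi_k)\le w_k+\zeta_j$. So the expected regret of block $j$ is at most
$$\Gamma(1)j^2+B\zeta_j+CB^{\alpha^\star}\log^{3/2}B+2\Gamma(1)/B .$$
Summing over the blocks started by episode $T$ proves the first claim.

**Instance-dependent bound.** Fix $P$, and let $i^\star$ be the first index with $P\in\mathcal K_{i^\star}$. We use (C1), (C2) and $q_B$ for this index. No kernel in an earlier set agrees with $P$ on all pairs reachable under $P$. By compactness, there is $\rho>0$ such that each of those kernels has $d^2_{x,a}\ge\rho$ at some such pair.

Draw in advance the episodes that block $j$ would generate with $\nu_{\theta_{i^\star},B}$. Call the block *good* if the following hold.

1. The event of Lemma 4 occurs.
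2. Step 1 records every reachable pair at least $cj^2$ times.
3. Each pair with $Bq_B\ge32\log B$ is recorded at least $Bq_B/4$ times in the first $B/2$ of the episodes drawn in advance.

By Chernoff bounds, a block is good with probability $1-O(B^{-2})$.

Consider a good block with $j$ large. Since $L=O(j)$, inequality (10) excludes all the earlier sets, so step 2 selects $i^\star$. By (C1) and $\beta\le\alpha$, we have $D_P(\nu)\le\zeta_j/2$. Whenever the test in step 3 fails,
$$\max_{P'\in\mathcal C_k}V^\star_{P'}>V_P(\nu)+\zeta_j\ge V_P^\star+\zeta_j/2,$$
and so $w_k\ge\zeta_j/2$. By Lemma 4 this happens $o(B)$ times. Hence $\nu$ is played at least $B/2$ times.

Suppose block $j+1$ is also good. By (10) and item 3, every $P'$ in its confidence sets satisfies
$$Bq_B(x,a)\,d^2_{x,a}(P,P')\le C\log B<\log^2B$$
at all pairs. Then (C2) gives $V^\star_{P'}\le V_P^\star+\zeta_{j+1}/2$. The probing policy of block $j+1$ has loss at most $\zeta_{j+1}/2$, so the test passes throughout that block.

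By (C1), block $j+1$ then has regret $O(j^2+B^\beta)$. The event that one of the two blocks is not good adds $O(1/B)$ in expectation. Summing over blocks gives $\mathrm{Reg}(T;P)=O(T^\beta)$. ∎

## D Proofs of the Lower Bounds and Corollary 3

Suppose $D_P(\pi)+D_{P'}(\pi)\ge\delta$ for every policy. Let $\mathrm{KL}$ be the divergence between the laws of the $T$ episodes under $P$ and under $P'$. By the chain rule, it is the expected sum, under $P$, of the divergences of the observed transitions. The Bretagnolle–Huber inequality states that $\Pr_P(\mathcal E)+\Pr_{P'}(\mathcal E^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $\mathcal E$ [LS20, Theorem 14.2]. Taking $\mathcal E=\{\sum_kD_P(\pi_k)\ge\delta T/2\}$ gives
$$\mathrm{Reg}(T;P)+\mathrm{Reg}(T;P')\ge\tfrac14\delta T\exp(-\mathrm{KL}).\tag{11}$$

### D.1 Proof of Theorem 2 and Theorem 4(2)

The starting state is $o$. Two further states, $+$ and $-$, are absorbing and have rewards $1$ and $0$. At $o$, the action *stay* earns $1/2$ and remains at $o$. The action *try* earns $0$. For $0\le\varepsilon\le1/4$ we define two families of kernels $P_\varepsilon$, indexed by $s$.

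- For $s=2$, *try* leads to $+$ with probability $1/2+\varepsilon$, and otherwise to $-$.
- For $s=1$, *try* leads to $+$ with probability $\varepsilon$, and otherwise to $o$.

Let $y_h$ be the probability under $P_0$ that the infinite trajectory of $\pi$ tries at $o$ at step $h$. In both families,
$$V^\star_{P_0}=\Gamma(1)/2,\qquad D_{P_0}(\pi)=\tfrac12\sum_h\gamma(h)y_h .$$
So the expected number of observed tries under $P_0$ is $2\,\mathrm{Reg}(T;P_0)$. Each contributes at most $4\varepsilon^s$ to the divergence.

Fix $\varepsilon>0$ and let $G(\pi)=V_{P_\varepsilon}(\pi)-\Gamma(1)/2$. Consider the policy that stays before step $t$ and tries from then on. For $s=2$ it has $G=\varepsilon\Gamma(t+1)-\gamma(t)/2$. For $s=1$ it has $G=\sum_{h\ge t}\gamma(h)\big(\frac12-(1-\varepsilon)^{h-t}\big)$. Both are at least $\varepsilon^{s-1}(\Gamma(t)/2-\gamma(t)/\varepsilon)$. Since $m$ is unbounded, we can choose $t$ with $m(t)\ge4/\varepsilon$. Then
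$$\max_\pi G(\pi)\ge\varepsilon^{s-1}\Gamma(t)/4 .$$

We next bound $G(\pi)$ from above. For $s=2$, we have $G(\pi)\le\varepsilon\sum_hy_h\Gamma(h)$ and $\sum_hy_h\le1$. For $s=1$, let $z_h$ be the probability under $P_\varepsilon$ of moving to $+$ at step $h$. Then $G(\pi)\le\sum_hz_h\Gamma(h)$, with $z_h\le\varepsilon y_h$ and $\sum_hz_h\le1$. Put $\bar m(u)=\max_{h\le u}m(h)$. In both cases, splitting the sum at step $u$ gives
$$G(\pi)\le2\varepsilon\bar m(u)D_{P_0}(\pi)+\varepsilon^{s-1}\Gamma(u).$$

Choose $u\ge t$ with $\Gamma(u)\le\Gamma(t)/8$. Since $2\varepsilon\bar m(u)\ge1$, every policy satisfies
$$D_{P_0}(\pi)+D_{P_\varepsilon}(\pi)\ge\delta_\varepsilon:=\frac{\varepsilon^{s-2}\Gamma(t)}{16\,\bar m(u)} .$$
By (11),
$$\mathrm{Reg}(T;P_0)+\mathrm{Reg}(T;P_\varepsilon)\ge\tfrac14\delta_\varepsilon T\exp\big(-8\varepsilon^s\mathrm{Reg}(T;P_0)\big).\tag{12}$$

If both regrets are at most $T^{o(1)}$, then (12) gives $\liminf_T\mathrm{Reg}(T;P_0)/\log T\ge1/(8\varepsilon^s)$. Letting $\varepsilon\to0$ proves Theorem 4(2).

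If $\gamma(h)=\Theta(h^{-p})$, we can take $t,u=\Theta(1/\varepsilon)$, so $\delta_\varepsilon\ge c\varepsilon^{p+s-2}$. Substituting $\varepsilon=\frac14(1+\mathrm{Reg}(T;P_0))^{-1/s}$ in (12) gives
$$\mathrm{Reg}(T)\ge cT\big(1+\mathrm{Reg}(T;P_0)\big)^{-(p+s-2)/s}.$$
Taking $s=2$ for $p\ge2$ and $s=1$ for $p<2$ proves Theorem 2. ∎

### D.2 Proof of Theorem 5

The states are $0$ and $1$, and the starting state is $0$. The action *safe* leads to state $0$. The action *invest* leads to state $1$ with probability $q$, and otherwise to state $0$. For a fixed $b\in(0,1)$, let $r(x,a)=(x+b\,\mathbf 1\{a=\textit{safe}\})/2$. If $y_h$ is the probability of investing at step $h$, then
$$V_q(\pi)=\tfrac12\sum_h\big[b\gamma(h)(1-y_h)+q\gamma(h+1)y_h\big].$$
So investing at step $h$ is optimal exactly when $q\ge q_h:=b\gamma(h)/\gamma(h+1)$.

(When $q>b$, a policy that knew $H$ would invest at every step but the last. No policy that is ignorant of $H$ matches its value. This is the example mentioned in Section 2.)

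Fix $h$ with $q_h\in(0,1)$, and consider $q=q_h\pm\varepsilon$. For any policy, the two values of $y_h$ differ by at most $2\varepsilon h$. For small $\varepsilon$, the two losses therefore sum to at least $\varepsilon\gamma(h+1)/4$. The divergence over $T$ episodes is at most $C_hT\varepsilon^2$. By (11), for all large $T$,
$$\max_\pm\mathrm{Reg}(T;q_h\pm T^{-1/2})\ge c_h\sqrt T.\tag{13}$$

Suppose the ratios $\gamma(h+1)/\gamma(h)$ are dense in $(u,v)$, where $u>0$, and take $b=u$. The thresholds $q_h$ are then dense in the interval $(u/v,1)$. For each $n$, consider the set of $q$ in this interval with $\mathrm{Reg}(T;q)>nf(T)$ for some $T\ge n$. It is open, because $\mathrm{Reg}(T;q)$ is continuous in $q$. It is dense by (13). By Baire's theorem, some $q$ lies in all these sets. ∎

### D.3 Proof of Corollary 3

Theorem 2 gives $\alpha+\kappa\min\{\alpha,\beta\}\ge1$. This implies $\alpha+\kappa\beta\ge1$, and for $p\le2$ it also implies $\alpha\ge1/p$. Inequality (13), with $h=1$ and $b=\gamma(2)/2$, gives $\alpha\ge1/2$. Sufficiency follows from Theorem 1 when $\alpha<1$, and from Theorem 4(3) when $\alpha=1$. ∎

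## E Proof of Theorem 4, Parts 1 and 3

Both algorithms use blocks of length $B=B_j=2^{2^j}$. The blocks started by episode $T$ satisfy $\sum_j\log B_j=O(\log T)$. We form the confidence sets (2) from the transitions of the current block, keeping at most $2B^2$ per pair. As in Lemma 4, they all contain $P$ with probability at least $1-B^{-2}$, and then (10) holds. The failure events contribute $O(1)$ regret in total. Constants may depend on $P$.

### E.1 Proof of Part 3

We may assume that $\omega$ is nondecreasing. Enumerate the deterministic Markov policies that are eventually stationary. By Lemma 1, every kernel has an optimal policy in this list. The kernels for which a given policy is optimal form a closed set, and membership depends only on reachable rows.

In block $j$, play uniformly for $\lceil\omega(B_{j-1})\log B_j\rceil$ episodes, or until the block ends. Then commit to the first listed policy that is optimal for some kernel in the confidence set. For large $j$, the compactness argument of Appendix C shows that this policy is optimal for $P$ with probability $1-O(B_j^{-2})$. Summing over blocks gives regret $O(\omega(T)\log T)$. ∎

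### E.2 Proof of Part 1

Let $\bar m=\sup_hm(h)$. We first identify the pairs that can be sampled at a vanishing cost per sample.

Fix a kernel $P$, and call a pair *cheap* if $\bar\Delta(x,a)=0$. Let $Y_\infty$ be the set of states that $\pi^\circ$ occupies with positive probability at infinitely many steps. Let $F$ contain the pairs that $\pi^\circ$ plays with positive probability, together with the cheap pairs whose state can be reached from $Y_\infty$ by cheap actions.

**Lemma 5.** *For all large $n$, the following hold.*

- **(F1)** *Every policy satisfies $\mathbb E\sum_h\gamma(h)\mathbf 1\{(x_h,a_h)\notin F\}\le nD_P(\pi)$.*
- **(F2)** *For each $e\in F$ and $i\ge1$, there is a policy $\nu_{e,i}$ that uses only pairs in $F$, plays $e$ during the episode with some probability $q_{e,i}>0$, and has $D_P(\nu_{e,i})\le n2^{-i}q_{e,i}$.*

*Proof.* Choose $h_2\ge h_0$ so that $\pi^\circ$ is in $Y_\infty$ from step $h_2$ on. For any policy, let $\tau$ be the first step that either precedes $h_2$ and has a positive gap, or is at least $h_2$ and uses a pair that is not cheap. All pairs played before $\tau$ lie in $F$, and the gap at $\tau$ is at least $c\gamma(\tau)$. With $\gamma(\infty)=\Gamma(\infty)=0$, the left side of (F1) is at most
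$$\mathbb E\Gamma(\tau)\le\bar m\,\mathbb E\gamma(\tau)\le CD_P(\pi).$$

If $\pi^\circ$ plays $e$ with positive probability, take $\nu_{e,i}=\pi^\circ$. Otherwise fix $y\in Y_\infty$ from which cheap actions lead to $e$. Let $\tau$ be the first step $h\ge h_0$ with $\eta_h\le2^{-i}$ and $x_h=y$. The policy $\nu_{e,i}$ follows $\pi^\circ$, except that it chooses uniformly among cheap actions for $S$ steps starting at $\tau$.

Pairs with zero gap from step $h_0$ on are cheap, so this policy stays in $F$. By Lemma 1, its loss is at most $C2^{-i}\mathbb E\gamma(\tau)$. Since $\gamma(h+1)/\gamma(h)\ge\gamma(2)$, we also have
$$q_{e,i}\ge c\,\mathbb E\gamma(\tau+S)\ge c\,\gamma(2)^S\,\mathbb E\gamma(\tau)>0.\qquad∎$$

A *plan* consists of the support of a kernel, its set $F$, its policies $\nu_{e,i}$, and an integer $n$. It is determined by the support, $h_0$, the zero-gap actions, the cheap pairs and $n$. So there are countably many plans.

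For a plan, let $\mathcal K$ be the set of kernels that have its support, have all positive entries at least $1/n$, and satisfy (F1) and (F2) with its data. This set is closed. Every kernel belongs to the sets of infinitely many plans. We call a pair *relevant* if it is reachable in the plan's support.

**Algorithm.** In each block, go through the plans in a fixed order. Abandon a plan as soon as its set $\mathcal K$ is disjoint from the confidence set. Run each plan in two phases.

1. Play uniformly until every relevant pair has at least $32n^2\bar m^2L$ samples.
2. In each later episode, draw $e\in F$ uniformly and play $\nu_{e,i}$ with $i=1+\lfloor s_e/L\rfloor$. Here $s_e$ counts the earlier episodes of this phase in which $e$ was both drawn and played.

**Analysis.** Let $P$ be the true kernel, and let $j$ be large. While the confidence sets contain $P$, the algorithm never passes the first plan whose set contains $P$. It therefore suffices to show that each fixed plan contributes $O(L)$ expected regret on this event.

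Suppose first that some transition in the plan's support, out of a relevant pair, is impossible under $P$. Choose one closest to $x_1$. Its pair is reachable under $P$, so it gets the required samples within $O(L)$ expected episodes, and phase 1 cannot end sooner. Every kernel in $\mathcal K$ has $d^2\ge1/(2n)$ from $P$ at this pair. By (10), the plan is then abandoned.

Otherwise all these transitions are possible under $P$, and phase 1 takes $O(L)$ expected episodes. Let $\mathcal K'$ be the compact set of kernels in $\mathcal K$ that are within $1/(n\bar m)$ of $P$ in $\ell_1$ at every relevant pair. By (10), after phase 1 the confidence set meets $\mathcal K$ only within $\mathcal K'$. There are two cases.

*No kernel in $\mathcal K'$ agrees with $P$ on $F$.* By compactness, there is $\rho>0$ such that each has $d^2\ge\rho$ from $P$ at some pair of $F$. The plan is abandoned once every $s_e$ exceeds $4L/\rho$. Until $s_e$ does so, the index $i$ used for $e$ is bounded. Each of these finitely many policies plays $e$ with positive probability under $P$. So phase 2 lasts $O(L)$ expected episodes.

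*Some $P'\in\mathcal K'$ agrees with $P$ on $F$.* Couple the trajectories under $P$ and $P'$ until they first differ. By (F1) for $P'$, every policy satisfies
$$V_P(\pi)-V_{P'}(\pi)\le\frac1{n\bar m}\,\mathbb E_{P'}\sum_h\Gamma(h)\mathbf 1\{(x_h,a_h)\notin F\}\le D_{P'}(\pi).$$
Hence $V^\star_P\le V^\star_{P'}$. The policies $\nu_{e,i}$ stay in $F$, so they have the same law under both kernels. It follows that $D_P(\nu_{e,i})\le n2^{-i}q_{e,i}$.

The expected regret of phase 2 is therefore at most the expected sum of $n2^{-i}$ over the episodes in which the drawn pair is played. Each $(e,i)$ has at most $L+1$ such episodes, so this sum is at most $n|F|(L+1)$.

Every block thus has expected regret $O(\log B_j)$, and $\mathrm{Reg}(T;P)=O(\log T)$. ∎
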